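# Generalized Sensitivity Analysis with Finite-Precision Directions Can Require the Full Sequence of Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under LICQ and the strong second-order sufficient condition, Stechlinski, Jäschke and Barton obtain a B-subdifferential element of the solution of an NLP with $n$ parameters from a sequence of $n$ quadratic programs, one per direction. A single generic real direction would make the rest of the sequence redundant. This article shows that directions of bounded precision admit no such shortcut in the worst case. For all $n\ge2$ and $b\ge1$, two strongly convex QPs are constructed in time polynomial in $n$ and $b$. Their primal and dual lexicographic directional derivatives agree for every integer directions matrix of rank less than $n$ with entries at most $2^b$ in magnitude. Yet their solution mappings, both 3-Lipschitz, have disjoint Clarke Jacobians and B-subdifferentials at distance at least one. A method that sees the program only through sequences of QPs with such directions therefore needs length $n$, however many sequences it solves. For a Clarke gradient of one solution component, the exact length is $n-1$. The least number of weakly active constraints for which every nonsingular matrix of this precision needs all $n$ QPs lies between $\Omega(n^2b)$ and $\widetilde O(n^4b)$.

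*Keywords:* Sensitivity analysis, Lexicographic differentiation, B-subdifferential, Parametric optimization, Lower bounds.

*MSC:* 49J52, 90C31, 90C60

## 1. Introduction

Let an NLP with parameter $\mathbf p\in\mathbb R^n$ and $C^2$ data be given:

$$
\min_{\mathbf x}\ f(\mathbf p,\mathbf x)\quad\text{s.t.}\quad \mathbf g(\mathbf p,\mathbf x)\le\mathbf 0,\quad \mathbf h(\mathbf p,\mathbf x)=\mathbf 0. \tag{1}
$$

Fix a KKT point at a reference value $\mathbf p^0$. The active inequalities split into the strongly active set $\mathcal A^+$, with positive multipliers, and the weakly active set $\mathcal A^0$, with zero multipliers. Put $m=|\mathcal A^0|$. The KKT point is called *regular* if two conditions hold:

- (LICQ) The $\mathbf x$-gradients of the equality and active inequality constraints are linearly independent.
- (SSOSC) The Hessian $\nabla^2_{\mathbf{xx}}L$ of the Lagrangian is positive definite on the vectors orthogonal to the $\mathbf x$-gradients of the equality and strongly active constraints.

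The question studied here is how many nested quadratic programs are needed to obtain a generalized derivative of the solution at a regular point.

Building on Ralph and Dempe [2] and Scholtes [3], Stechlinski, Jäschke and Barton [1] attach the following hierarchy to a directions matrix $\mathbf P=[\mathbf p_1\cdots\mathbf p_k]$. All derivatives are evaluated at the reference point.

$$
\begin{aligned}
QP_{(j)}(\mathbf d):\quad\min_{\mathbf z}\ \ &\tfrac12\mathbf z^{\mathrm T}\nabla^2_{\mathbf{xx}}L\,\mathbf z+\mathbf z^{\mathrm T}\nabla^2_{\mathbf{xp}}L\,\mathbf d\\
\text{s.t.}\ \ &\mathbf{J_x}g_i\,\mathbf z+\mathbf{J_p}g_i\,\mathbf d\le0,\quad i\in\mathcal A^0_{(j-1)},\\
&\mathbf{J_x}g_i\,\mathbf z+\mathbf{J_p}g_i\,\mathbf d=0,\quad i\in\mathcal A^+_{(j-1)},\\
&\mathbf{J_x h}\,\mathbf z+\mathbf{J_p h}\,\mathbf d=\mathbf 0.
\end{aligned}
$$

The initial index sets are $\mathcal A^0$ and $\mathcal A^+$. Once $QP_{(j)}(\mathbf p_j)$ is solved, inequalities with positive multiplier become equalities and those with positive slack are dropped. Their result [1, Theorem 3.1] reads as follows, in notation recalled in Section 2.

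**Theorem 1.1 ([1]).** Near a regular KKT point, (1) has a piecewise differentiable primal–dual solution $(\widetilde{\mathbf x},\widetilde{\boldsymbol\mu},\widetilde{\boldsymbol\lambda})$. The solution mapping of $QP_{(j)}$ is $\widetilde{\mathbf x}^{(j-1)}_{\mathbf p^0,\mathbf P}$. The primal and dual solutions of $QP_{(j)}(\mathbf p_j)$ give the $j$th column of the lexicographic directional (LD-)derivative in the directions $\mathbf P$. If $\mathbf P$ is nonsingular, then $\widetilde{\mathbf x}'(\mathbf p^0;\mathbf P)\mathbf P^{-1}\in\partial_{\mathrm B}\widetilde{\mathbf x}(\mathbf p^0)$.

Define the *depth* of a nonsingular $\mathbf P$ as the least $k$ for which $\widetilde{\mathbf x}^{(k)}_{\mathbf p^0,\mathbf P}$ is linear. After $k$ QPs the solution mappings no longer change, and their common matrix is the desired element. The depth is at most $n$, and it depends on the choice of $\mathbf P$.

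**Example 1.2.** Minimize $\frac12\|\mathbf x-\mathbf p\|^2$ subject to $\mathbf x\ge\mathbf 0$, with $\mathbf p^0=\mathbf 0$. If $\mathbf P=\mathbf I$, each QP settles one constraint and the depth is $n$. If $\mathbf p_1=(1,\dots,1)$, the first QP settles all constraints and the depth is one.

In any regular problem, almost every real $\mathbf p_1$ gives depth at most one. It is therefore natural to expect that random or adaptive directions shorten the hierarchy. A computer, however, draws directions from a finite set. Call a matrix *$b$-bit* if its entries are integers of magnitude at most $2^b$. Positive scaling of a column does not affect the later QPs, so this covers every fixed-point or floating-point format, with $b$ the number of binary places spanned by the format.

This article constructs programs of size polynomial in $n$ and $b$ that defeat all $b$-bit matrices at once. Table 1 gives the consequences for methods that see the program only through primal and dual solutions of the hierarchy. Such a method may solve any number of sequences, exactly, and may choose its $b$-bit directions adaptively or at random.

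| Object sought | Sequence length that is necessary and sufficient in the worst case | Source |
|---|---|---|
| B-subdifferential element of $\widetilde{\mathbf x}$, or of one component | $n$ | Theorems 1.1, 3.1 |
| Clarke Jacobian element of $\widetilde{\mathbf x}$ | $n$ | Theorems 1.1, 3.1 |
| Clarke gradient element of one component ($n\ge3$) | $n-1$ | Theorem 3.6 |

*Table 1: The lower bounds hold on QPs of size polynomial in $n$ and $b$. The upper bounds use only the entries $0,\pm1$.*

Theorem 3.5 concerns the hierarchy itself and involves no restriction on access to the data. It gives a well-conditioned QP for which every nonsingular $b$-bit matrix has depth $n$. For fixed $n$, its number of weakly active constraints is optimal up to a logarithmic factor.

The polynomial size is the main difficulty. The minimum of $|\mathbf a^{\mathrm T}\mathbf d|$ over the normals of all hyperplanes spanned by $b$-bit vectors has the kinks that are needed, but it has $2^{\Omega(n^2b)}$ terms. It is replaced here by a small piecewise linear function that runs Euclid's algorithm and Gaussian elimination on the directions themselves.

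That $n$ directions suffice goes back to Nesterov [4] and Khan and Barton [5]. Kakade and Lee [6] obtain Clarke subgradients almost surely from one random real direction. Lee, Park and Aiken [7] note that almost-everywhere guarantees can fail at all machine numbers, using a program with one term per number. For un-nested directional derivatives, Audet and Hare [8] count the evaluations that reconstruct a polyhedral subdifferential. Khan and Yuan [9] show that four evaluations give a Clarke gradient in two variables, and that their formula fails in three. Known hardness results address other tasks, such as finding two distinct subgradients [10] or computing Lipschitz constants of parametric QPs [11]. I know of no earlier lower bound on the nesting that holds for all finite-precision directions simultaneously.

## 2. Background: Generalized Derivatives and Circuits

For a locally Lipschitz $\mathbf F$, the B-subdifferential $\partial_{\mathrm B}\mathbf F(\mathbf p)$ consists of the limits of Jacobians at points tending to $\mathbf p$. Its convex hull is the Clarke Jacobian $\partial\mathbf F(\mathbf p)$. For piecewise differentiable $\mathbf F$, set

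$$
\mathbf F^{(0)}_{\mathbf p,\mathbf P}=\mathbf F'(\mathbf p;\cdot),\qquad \mathbf F^{(j)}_{\mathbf p,\mathbf P}=[\mathbf F^{(j-1)}_{\mathbf p,\mathbf P}]'(\mathbf p_j;\cdot).
$$

The LD-derivative $\mathbf F'(\mathbf p;\mathbf P)$ has $j$th column $\mathbf F^{(j-1)}_{\mathbf p,\mathbf P}(\mathbf p_j)$. Subscripts are omitted when clear. Two standard facts are used [4, 5]. First, $\partial_{\mathrm B}[\mathbf F'(\mathbf p;\cdot)](\mathbf 0)\subset\partial_{\mathrm B}\mathbf F(\mathbf p)$. Second, for $i\le j$ and $t\in\mathbb R$,

$$
\mathbf F^{(j)}(\mathbf d+t\mathbf p_i)=\mathbf F^{(j)}(\mathbf d)+t\,\mathbf F^{(i-1)}(\mathbf p_i). \tag{2}
$$

A *PL mapping* is a continuous, positively homogeneous mapping on $\mathbb R^n$ with finitely many linear pieces. It is linear on each cell of some finite arrangement of hyperplanes through $\mathbf 0$. Its B-subdifferential at $\mathbf 0$ consists of the pieces that occur on open sets, so it can be read off on any dense open set. Write

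$$
\mathbf d_{\mathbf P}(\varepsilon)=\mathbf p_1+\varepsilon\mathbf p_2+\dots+\varepsilon^{k-1}\mathbf p_k .
$$

Statements involving $\varepsilon$ are meant for all sufficiently small $\varepsilon>0$. Call a PL mapping *$(k,b)$-flat* if $\mathbf F'(\mathbf 0;\mathbf P)=\mathbf 0$ for every $b$-bit $\mathbf P$ of rank at most $k$.

**Lemma 2.1.** Let $\mathbf F$ be PL.

(a) If $\mathbf P$ has $k$ columns, then $\mathbf F(\mathbf d_{\mathbf P}(\varepsilon))=\mathbf F'(\mathbf 0;\mathbf P)(1,\varepsilon,\dots,\varepsilon^{k-1})^{\mathrm T}$.

(b) Let $1\le k\le n$. If $\mathbf F(\mathbf d_{\mathbf P}(\varepsilon))=\mathbf 0$ for every $b$-bit $\mathbf P$ consisting of $k$ independent columns, then $\mathbf F$ is $(k,b)$-flat.

*Proof.* For small $\mathbf e$, $\mathbf F(\mathbf p_1+\mathbf e)=\mathbf F(\mathbf p_1)+\mathbf F'(\mathbf p_1;\mathbf e)$, and $\mathbf F'(\mathbf p_1;\cdot)$ is PL. Induction on $k$ gives (a).

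For (b), let $\mathbf P$ be $b$-bit of rank at most $k$. Delete each column lying in the span of its predecessors, and append unit vectors to obtain a nonsingular $\overline{\mathbf P}$. Then $\mathbf d_{\overline{\mathbf P}}(\varepsilon)$ stays in one open cell, on which $\mathbf F$ has some matrix $\mathbf J$.

The sign of a linear form at $\mathbf d_{\mathbf P}(\varepsilon)$ is that of its first nonzero value on the columns, if there is one. Hence $\mathbf d_{\mathbf P}(\varepsilon)$ lies in the closure of the same cell. By (a), $\mathbf F'(\mathbf 0;\mathbf P)=\mathbf{JP}$ and $\mathbf F'(\mathbf 0;\overline{\mathbf P})=\mathbf J\overline{\mathbf P}$. By hypothesis and (a), $\mathbf J$ annihilates the first $k$ columns of $\overline{\mathbf P}$. Their span contains the columns of $\mathbf P$. □

A *circuit* of size $T$ with input $\mathbf d\in\mathbb R^n$ is a list of gates $z_i=|\ell_i|$, $1\le i\le T$. The *argument* $\ell_i$ is a rational linear combination of the inputs and earlier gates. A *signal* is any rational linear combination of inputs and gates, and every signal is PL. A maximum or minimum of two signals costs one gate.

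The next lemma turns circuits into QPs. Its complementarity penalty and geometric scaling are adapted from Fearnley, Goldberg, Hollender and Savani [12].

**Lemma 2.2.** Let $\mathbf F$ be a vector of signals of a circuit of size $T$. In polynomial time one can construct, for $\theta\in\{0,1\}$, a strongly convex parametric QP in $\mathbf x=(\mathbf x^+,\mathbf x^-,\mathbf y)$ whose only constraints are $\mathbf x^\pm\ge\mathbf 0$, with these properties:

(a) The solution has $\widetilde{\mathbf y}=\theta\mathbf F$. The block $(\widetilde{\mathbf x}^+,\widetilde{\mathbf x}^-)$ is PL and 1-Lipschitz. This block and the multipliers do not depend on $\theta$.

(b) The KKT point at $\mathbf p^0=\mathbf 0$ is regular, with $m=2T$.

(c) Every signal is a linear function of $\mathbf p$ and $\widetilde{\mathbf x}^\pm(\mathbf p)$.

(d) If there is no $\mathbf y$-block, the Hessian has its eigenvalues in $[\frac12,2]$.

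*Proof.* Replace $z_i$ by $\delta^iz_i$, where $\delta>0$ is a small rational of polynomial bit length. The circuit becomes $\mathbf z=|\mathbf{Qp}+\boldsymbol\Gamma\mathbf z|$, with $\boldsymbol\Gamma$ strictly lower triangular and $\|\mathbf Q\|,\|\boldsymbol\Gamma\|\le0.1$. Write $\mathbf F=\mathbf C_0\mathbf p+\mathbf{Cz}$. With $\mathbf s=\mathbf x^++\mathbf x^-$, take the objective

$$
\tfrac12\|\mathbf x^+-\mathbf x^--\mathbf{Qp}-\boldsymbol\Gamma\mathbf s\|^2+(\mathbf x^+)^{\mathrm T}\mathbf x^-+\tfrac12\|\mathbf y-\theta(\mathbf C_0\mathbf p+\mathbf{Cs})\|^2 .
$$

Put $\rho=\|\mathbf x^+\|^2+\|\mathbf x^-\|^2$. The part of the first two terms that is quadratic in $\mathbf x$ equals

$$
\tfrac12\rho-(\mathbf x^+-\mathbf x^-)^{\mathrm T}\boldsymbol\Gamma\mathbf s+\tfrac12\|\boldsymbol\Gamma\mathbf s\|^2\in[0.4\rho,\ 0.61\rho].
$$

This proves (d), and it proves strong convexity once the last term is added.

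The objective is nonnegative on the feasible set. By triangularity, it vanishes there exactly when $\mathbf x^\pm$ are the positive and negative parts of the gate arguments and $\mathbf y=\theta\mathbf F(\mathbf p)$. This point is therefore the solution. The gradient there is $(\mathbf x^-,\mathbf x^+,\mathbf 0)$, which gives the multipliers. The norm bounds make the vector of gate arguments $\frac19$-Lipschitz. Finally, bound constraints satisfy LICQ, and all variables and multipliers vanish at $\mathbf p^0$. □

Circuits can also imitate Boolean computations, using minima for conjunctions as in [10]. For $\tau\ge0$, write $[z]_\tau=\max(-\tau,\min(z,\tau))$, componentwise for vectors.

**Lemma 2.3.** Let $s_1,\dots,s_T,z$ be signals, let $\phi=\min_l|s_l|$, and let $\Lambda\ge1$ be an integer. Let $c:\{\pm1\}^T\to\mathbb Z$ be computed in binary by a Boolean circuit of size $S$. Then $O(S+T)$ further gates compute the function that equals $c(\operatorname{sign}\mathbf s)[z]_{\Lambda\phi}$ where $\phi>0$ and equals zero elsewhere.

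*Proof.* Represent a bit $\chi\in\{0,1\}$ by the signal $\chi\phi$. The input bits are $\min(\phi,\max(s_l,0))$. Conjunction is a minimum, and negation is subtraction from $\phi$. Write $c=\sum_i2^i(\chi_i-\chi_i')$ in terms of output bits. The required signal is

$$
\sum_i2^i\big([z]_{\Lambda\chi_i\phi}-[z]_{\Lambda\chi_i'\phi}\big).
$$

If $\phi=0$, all these signals vanish. □

A polynomial-time algorithm yields Boolean circuits that can be constructed in polynomial time [13]. Algorithms below are stopped at their time bound and return default values on sign vectors for which they fail. Linear programming, integer bases of kernels, and recovery of a fraction by continued fractions all take polynomial time [14].

## 3. Main Results

Throughout this section $N=2^b$, and "polynomial" means polynomial in $n$ and $b$. Matrix norms are spectral unless stated otherwise.

**Theorem 3.1.** Let $n\ge2$ and $b\ge1$. In polynomial time one can construct two strongly convex QPs with $n$ parameters, rational data, the same variables and the same nonnegativity constraints, both regular at $\mathbf p^0=\mathbf 0$. Their solutions $(\widetilde{\mathbf x}_\theta,\widetilde{\boldsymbol\mu}_\theta)$, $\theta\in\{0,1\}$, satisfy the following.

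(i) The LD-derivatives of $(\widetilde{\mathbf x}_0,\widetilde{\boldsymbol\mu}_0)$ and $(\widetilde{\mathbf x}_1,\widetilde{\boldsymbol\mu}_1)$ at $\mathbf 0$ agree for every $b$-bit matrix of rank less than $n$.

(ii) $\partial\widetilde{\mathbf x}_0(\mathbf 0)\cap\partial\widetilde{\mathbf x}_1(\mathbf 0)=\emptyset$.

(iii) Both primal mappings are 3-Lipschitz. One component is identically zero for $\theta=0$, while for $\theta=1$ every element of its B-subdifferential at $\mathbf 0$ has norm in $[1,2]$.

A method that observes only the LD-derivatives in (i) has the same output distribution on both programs. On one of them it therefore misses the Clarke Jacobian with probability at least $\frac12$. Likewise, on one of them its distance from the B-subdifferential is at least $\frac12$ with probability at least $\frac12$.

The proof starts from a continuous version of Euclid's algorithm. A circuit cannot adapt its effort to the size of each partial quotient, so it follows a doubling schedule, similar to the universal restart sequence of [15].

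**Lemma 3.2.** For each power of two $L$, a circuit of size $O(L\log 2L)$ computes a function $E_L$ on $\mathbb R^2_+$ with these properties:

(a) $0\le E_L(u,v)\le2^{-L}\max(u,v)$.

(b) Outside finitely many lines, every gate argument is locally a nonzero integer linear form, and $E_L$ is locally $\alpha u+\beta v$ with coprime integers $\alpha,\beta$.

*Proof.* The round $R_K$ first sorts the pair so that $u\ge v$. It then performs

$$
u\leftarrow\min\big(u,\,|u-2^kv|\big),\qquad k=K,K-1,\dots,0 .
$$

Neither the larger nor the smaller entry of the pair ever increases. If $u\le2^kv$ before step $k$, then $u\le2^{k-1}v$ after it. Hence, if $u\le2^Kv$ after sorting, the round ends with larger entry $v$ and smaller entry at most $v/2$.

Let $W_1=R_1$, and let $W_{2L}$ consist of $W_L$, then $R_{2L}$, then $W_L$. Define $E_L$ as the smaller entry after $W_L$. The sizes satisfy $s(2L)=2s(L)+O(L)$, which gives the size bound.

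To prove (a), let $a\ge c$ be the initial entries. For $L=1$, either $c<a/2$ already, or $R_1$ produces an entry at most $c/2$. For the inductive step, let $a_1\ge c_1$ be the entries after the first $W_L$. Then $a_1\le a$ and $c_1\le2^{-L}a$. If $a_1>2^{2L}c_1$, then $c_1<2^{-2L}a$ and the claim holds. Otherwise $R_{2L}$ makes $c_1$ the larger entry, and the second $W_L$ produces an entry at most $2^{-L}c_1\le2^{-2L}a$.

For (b), each step is locally the identity, a swap, or $u\mapsto\pm(u-2^kv)$. The current pair is thus locally a unimodular transform of the input. In terms of the current pair, the gate arguments are $u-v$, $u-2^kv$, $2^kv$ or $2u-2^kv$. None of these is the zero form. □

**Example 3.3.** For $u\ge v\ge0$,

$$
E_1(u,v)=\min\big(v,\,|u-v|,\,|u-2v|,\,|u-3v|\big).
$$

Thus $E_1(|d_1|,|d_2|)$ vanishes at every vector with entries in $\{0,\pm1,\pm2\}$, although none of its pieces is zero. In general, $E_L$ vanishes on all nonnegative integer pairs with entries below $2^L$, since its value there is an integer smaller than one.

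The number $\Delta=(nN)^n$ bounds all minors of a $b$-bit $n\times n$ matrix. Let $L$ be the least power of two with $2^L>\Delta^n$. Algorithm 1 uses $E_L$ to perform elimination.

> **Algorithm 1.** The circuit for $\Phi(\mathbf d)$.
>
> 1. Set $r_i\leftarrow|d_i|$ for $i=1,\dots,n$.
> 2. For $j=1,\dots,n-1$, perform stage $j$:
>    - for $i=j+1,\dots,n$, set $(r_j,r_i)\leftarrow(\max(r_j,r_i),\min(r_j,r_i))$;
>    - then, for $i=j+1,\dots,n$, set $r_i\leftarrow E_L(r_j,r_i)$.
> 3. Return $\Phi=r_n$.

With $\bar b=b+\log_2n$, one has $L=O(n^2\bar b)$. The circuit therefore has size $O(n^4\bar b\log(n\bar b))$.

**Lemma 3.4.** The function $\Phi$ is nonnegative and has these properties:

(a) Outside finitely many hyperplanes, $\Phi$ and all gate arguments are nonzero and are locally integer linear forms.

(b) For every nonsingular $b$-bit $\mathbf P$, $\Phi'(\mathbf 0;\mathbf P)=[0\ \cdots\ 0\ \ c]$ with $c\ge1$.

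*Proof.* Outside finitely many hyperplanes, the registers $r_1,\dots,r_n$ are at every moment locally independent integer forms. Indeed, sorting permutes them, and $E_L$ replaces $r_i$ by $\alpha r_j+\beta r_i$. Here $\beta\ne0$, since otherwise $E_L(r_j,r_i)=r_j>0$ with $r_j\ge r_i$, contrary to Lemma 3.2(a). Every gate argument after line 1 is a nontrivial integer combination of two registers. This proves (a).

For (b), the curve $\mathbf d_{\mathbf P}(\varepsilon)$ stays in one cell of this arrangement. Regard each register as the linear form that it equals there. Label each register by the coordinate from which it started, and let labels move with swaps. Rename the coordinates so that the largest register of stage $j$ has label $j$, and index registers by their labels.

Let $D_j$ be the leading principal minors of the correspondingly row-permuted $\mathbf P$, with $D_0=1$. For $i\ge j$, let $R_i^j(\mathbf d)$ be the determinant of rows $1,\dots,j-1,i$ of $[\mathbf p_1\cdots\mathbf p_{j-1}\ \mathbf d]$. Sylvester's identity [16] states that

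$$
D_{j-1}R_i^{j+1}=R_j^j(\mathbf p_j)\,R_i^j-R_i^j(\mathbf p_j)\,R_j^j,\qquad i>j. \tag{3}
$$

Put $\Pi_1=1$ and $\Pi_{j+1}=\Pi_jD_{j-1}$. The following is proved by induction on $j\le n$: after $j-1$ stages,

$$
D_0,\dots,D_{j-1}\ne0\quad\text{and}\quad \Pi_jR_i^j\ \text{is an integer multiple of}\ r_i\ \text{for all }i\ge j. \tag{4}
$$

For $j=1$ this is clear. Assume (4). The form $R_i^j$ is nonzero, since its coefficient of $d_i$ is $D_{j-1}$. Hence $r_i$ vanishes on $\mathbf p_1,\dots,\mathbf p_{j-1}$, and $r_i(\mathbf p_j)$ is an integer of magnitude at most $|\Pi_j|\Delta\le\Delta^n$.

Since $\varepsilon^{1-j}r_i(\mathbf d_{\mathbf P}(\varepsilon))\to r_i(\mathbf p_j)$, the sorting gives $r_j(\mathbf p_j)\ge r_i(\mathbf p_j)\ge0$. The $n-j+1$ independent forms $r_j,\dots,r_n$ cannot all vanish on $j$ independent vectors. Therefore $r_j(\mathbf p_j)\ge1$, and so $D_j=R_j^j(\mathbf p_j)\neq0$.

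Let $j<n$, and let $r_i^{\rm new}=\alpha r_j+\beta r_i$ be the output of $E_L$. By continuity and homogeneity,

$$
r_i^{\rm new}(\mathbf p_j)=E_L\big(r_j(\mathbf p_j),r_i(\mathbf p_j)\big)\in[0,\,2^{-L}\Delta^n].
$$

This value is an integer, so it is zero. By (3) and (4), $\Pi_{j+1}R_i^{j+1}$ is also an integer combination of $r_j$ and $r_i$ that vanishes at $\mathbf p_j$. Since $r_j(\mathbf p_j)\ne0$ and $\alpha,\beta$ are coprime, it is an integer multiple of $r_i^{\rm new}$. This completes the induction.

For $j=n$, the form $r_n$ vanishes on $\mathbf p_1,\dots,\mathbf p_{n-1}$ and satisfies $r_n(\mathbf p_n)\ge1$. Lemma 2.1(a) gives (b). □

*Proof of Theorem 3.1.* Let $s_1,\dots,s_T$ consist of $\Phi$ and the gate arguments of Algorithm 1, and put $\phi=\min_l|s_l|$. The set $\Omega=\{\phi>0\}$ is open and dense by Lemma 3.4(a).

Near a point of $\Omega$ with sign vector $\sigma$, one has $|s_l|=\mathbf a_l^{\mathrm T}\mathbf d$. The vectors $\mathbf a_l=\mathbf a_l(\sigma)$ are nonzero and integral. They are computed from $\sigma$ in polynomial time by tracing the circuit. Fix a power of two $M$, of polynomial bit length, that bounds all $\|\mathbf a_l(\sigma)\|$.

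*A scalar signal with gradients of controlled size.* Let $c_l(\sigma)=\lceil M/\|\mathbf a_l\|\rceil$. Then $1\le c_l\le M$ and $M\le c_l\|\mathbf a_l\|\le2M$. By Lemma 2.3, a circuit of polynomial size computes

$$
\psi=M^{-1}\min_l\ c_l(\sigma)\,\big[\,|s_l|\,\big]_{M\phi}.
$$

On $\Omega$ the truncation does not affect the minimum, because $\min_l c_l|s_l|\le M\phi\le c_{l'}M\phi$ for every $l'$. Thus every piece of $\psi$ has gradient $c_l\mathbf a_l/M$ for some $l$ and $\sigma$. Its norm lies in $[1,2]$.

*A vector signal with positive divergence.* For a sign vector arising at $\mathbf d\in\Omega$, the system

$$
\mathbf a_l(\sigma)^{\mathrm T}\mathbf w\ge1,\qquad l=1,\dots,T,
$$

is solved by a multiple of $\mathbf d$. Linear programming, followed by clearing denominators, gives an integer solution $\mathbf w(\sigma)$ in polynomial time. Lemma 2.3 with $z=\phi$ gives a circuit of polynomial size for

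$$
\mathbf F=\phi\,\mathbf w(\sigma).
$$

Every piece of $\mathbf F$ has Jacobian $\mathbf w\mathbf a_l^{\mathrm T}$ for some $l$ and $\sigma$. Its trace is $\mathbf a_l^{\mathrm T}\mathbf w\ge1$. By convexity, every element of $\partial\mathbf F(\mathbf 0)$ has trace at least one.

*The two programs.* Both $\psi$ and $\mathbf F$ vanish wherever $\Phi$ does. Any $n-1$ independent $b$-bit columns can be completed to a nonsingular matrix by a unit vector. Lemmas 3.4(b) and 2.1 therefore show that $\psi$ and $\mathbf F$ are $(n-1,b)$-flat.

Choose a rational $\kappa>0$ of polynomial bit length such that $\kappa\mathbf F$ is 1-Lipschitz. Apply Lemma 2.2 to $(\psi,\kappa\mathbf F)$. The two primal–dual solutions differ only in the block $\widetilde{\mathbf y}=\theta(\psi,\kappa\mathbf F)$, so flatness gives (i). In any Clarke Jacobian element, the square block belonging to $\kappa\mathbf F$ has trace zero for $\theta=0$ and trace at least $\kappa$ for $\theta=1$. This gives (ii). Both primal mappings have Lipschitz constant at most $\sqrt{1+4+1}<3$, and the component $\theta\psi$ gives (iii). □

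The next result relates depth, precision and problem size. Let $m^*(n,b)$ be the least $m$ over all regular KKT points of programs (1) at which every nonsingular $b$-bit matrix has depth $n$.

**Theorem 3.5.** Let $n\ge2$, $b\ge1$ and $\bar b=b+\log_2n$.

(a) For an absolute constant $C$,

$$
\tfrac12\lfloor n^2/4\rfloor\,b\ \le\ m^*(n,b)\ \le\ C\,n^4\,\bar b\log(n\bar b).
$$

The upper bound is achieved by a QP with only nonnegativity constraints and Hessian eigenvalues in $[\frac12,2]$.

(b) At any regular KKT point, let $\mathbf p_1,\dots,\mathbf p_k$ be independent, uniformly random $b$-bit vectors. Then $\widetilde{\mathbf x}^{(k)}$ is linear with probability at least $1-m2^m(2N+1)^{-k}$.

*Proof.* For the upper bound, apply Lemma 2.2 to Algorithm 1 with no $\mathbf y$-block. Let $\mathbf P$ be nonsingular and $b$-bit. Directional derivatives of a nonnegative function at one of its zeros are nonnegative. Lemma 3.4(b) and induction therefore give $\Phi^{(n-1)}\ge0$, while $\Phi^{(n-1)}(\mathbf p_n)\ge1$. So $\Phi^{(n-1)}$ is not linear. By Lemma 2.2(c), neither is $\widetilde{\mathbf x}^{(n-1)}$, and the depth is $n$.

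Now take any regular KKT point. For $S\subset\mathcal A^0$, modify $QP_{(1)}(\mathbf d)$ by imposing the inequalities in $S$ as equalities and dropping the others. By LICQ and SSOSC, this problem has a unique solution $\mathbf Z_S\mathbf d$, whose multipliers and slacks are also linear in $\mathbf d$. It solves $QP_{(1)}(\mathbf d)$ when $m$ linear forms are nonnegative at $\mathbf d$, namely the multipliers for $i\in S$ and the slacks for $i\notin S$. Every $\mathbf d$ satisfies these conditions for some $S$.

Let $\mathcal W$ be the set of kernels of the nonzero forms so obtained. Then $|\mathcal W|\le m2^m$. Suppose that no member of $\mathcal W$ contains all of $\mathbf p_1,\dots,\mathbf p_k$. Then the signs of all the forms at

$$
\mathbf p_1+\dots+\varepsilon^{k-1}\mathbf p_k+\varepsilon^k\mathbf d
$$

do not depend on $\mathbf d$. One set $S$ therefore works for all $\mathbf d$. Lemma 2.1(a), applied to $\widetilde{\mathbf x}'(\mathbf p^0;\cdot)$, gives $\widetilde{\mathbf x}^{(k)}(\mathbf d)=\mathbf Z_S\mathbf d$.

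A fixed hyperplane contains a random $b$-bit vector with probability at most $(2N+1)^{-1}$. A union bound proves (b).

If every nonsingular $b$-bit matrix has depth $n$, then $\mathcal W$ contains every hyperplane spanned by $b$-bit vectors. To count these, let $h=\lfloor n/2\rfloor$ and choose digits $0\le c_{il}<N$ for $l\le h<i\le n$. The $n-1$ independent $b$-bit vectors

$$
\mathbf e_{i+1}-N\mathbf e_i\quad(1\le i<h),\qquad \mathbf e_i-\sum_{l\le h}c_{il}\mathbf e_l\quad(h<i\le n)
$$

span the hyperplane whose normal has $a_i=N^{i-1}$ for $i\le h$ and $a_i=\sum_lc_{il}N^{l-1}$ for $i>h$. Different digits give different hyperplanes. Hence $4^m\ge m2^m\ge N^{h(n-h)}$, which is the lower bound. □

By (b), one random direction with $b\ge m+\log_2m$ bits gives depth at most one with probability above $\frac12$. By (a), for fixed $n$ there are programs on which all directions with $b$ of order $m/\log m$ give full depth.

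Part (ii) of Theorem 3.1 uses a vector-valued signal. This is unavoidable, because a Clarke gradient of a single component can be found with exactly one level fewer.

**Theorem 3.6.** Let $n\ge3$.

(a) At any regular KKT point, an element of the Clarke gradient of any component of $\widetilde{\mathbf x}$ is determined by four LD-derivatives. Their directions matrices have $n-1$ columns and entries $0,\pm1$.

(b) For every $b\ge1$, one can construct in polynomial time two QPs of the kind in Theorem 3.1 whose primal and dual LD-derivatives at $\mathbf 0$ agree for all $b$-bit matrices of rank at most $n-2$, and for which one component has disjoint Clarke gradients at $\mathbf 0$.

*Proof.* (a) Let $y$ be the component. By (2),

$$
y^{(n-2)}_{\mathbf p^0,\mathbf I}(\mathbf d)=\sum_{i\le n-2}c_id_i+\omega(d_{n-1},d_n)
$$

for a PL function $\omega$. The LD-derivatives in the directions $[\mathbf e_1\cdots\mathbf e_{n-2}\ \ {\pm\mathbf e_i}]$, $i\in\{n-1,n\}$, give the $c_i$ and the four values $\omega(\pm1,0)$ and $\omega(0,\pm1)$.

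Khan and Yuan [9, Theorem 3.3] prove that, for a locally Lipschitz and directionally differentiable function of two variables, the centered differences of the directional derivatives along the two axes form a Clarke gradient element. Thus

$$
\boldsymbol\zeta=\tfrac12\big(\omega(1,0)-\omega(-1,0),\ \omega(0,1)-\omega(0,-1)\big)\in\partial\omega(\mathbf 0).
$$

Every piece of $y^{(n-2)}$ is a piece of $y'(\mathbf p^0;\cdot)$ and so belongs to $\partial_{\mathrm B}y(\mathbf p^0)$. Hence $(c_1,\dots,c_{n-2},\boldsymbol\zeta)\in\partial y(\mathbf p^0)$.

(b) It suffices to construct a circuit for an $(n-2,b)$-flat function $G$, and a vector $\mathbf v$, such that

$$
G(\mathbf d+s\mathbf v)\ge G(\mathbf d)+s\qquad\text{for all }\mathbf d\text{ and all }s\ge0. \tag{5}
$$

Indeed, (5) gives $\boldsymbol\zeta^{\mathrm T}\mathbf v\ge1$ for all $\boldsymbol\zeta\in\partial G(\mathbf 0)$, so $\mathbf 0\notin\partial G(\mathbf 0)$. Lemma 2.2 then supplies the two programs.

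The circuit will recover the directions one at a time from their projections along $\mathbf v$. This layered use of Diophantine approximation is in the spirit of Frank and Tardos [17].

*Step 1: the vector $\mathbf v$.* Let $N_1=2^nnN$, $K=(nN_1)^n+2$ and $\mathbf v=(K^{n-1},\dots,K,1)$. Then:

(★) $\mathbf v$ lies in no proper subspace spanned by integer vectors with entries at most $N_1$ in magnitude.

Such a subspace has a nonzero integer normal with entries at most $K-2$ in magnitude, and a nonzero polynomial with such coefficients cannot vanish at $K$.

Define $\mathbf B_1\mathbf d=(d_i-v_id_n)_{i<n}$, so that $\ker\mathbf B_1=\mathbb R\mathbf v$. Let $\mathbf P$ be any $b$-bit matrix consisting of $n-2$ independent columns. Put $V_j=\operatorname{span}(\mathbf p_1,\dots,\mathbf p_j)$. By (★), $\mathbf v\notin V_{n-2}$. Fix an integer $H$ of polynomial bit length that bounds all minors of $\mathbf B_1\mathbf P$ for all such $\mathbf P$.

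*Step 2: an integer computation.* Start with $\mathbf g_1=\mathbf e_n$. For $j=1,\dots,n-2$, suppose that $\ker\mathbf B_j=V_{j-1}+\mathbb R\mathbf v$ and $\mathbf g_j\perp V_{j-1}$.

Let $\mathbf w_j$ be the primitive integer vector that is a positive multiple of $\mathbf B_j\mathbf p_j\neq\mathbf 0$. Let $\iota$ be the first index at which $|w_{j,\iota}|$ is largest. Set

$$
\mathbf A_j=w_{j,\iota}\mathbf I-\mathbf w_j\mathbf e_\iota^{\mathrm T},\qquad\mathbf B_{j+1}=\mathbf A_j\mathbf B_j.
$$

Since $\ker\mathbf A_j=\mathbb R\mathbf w_j$, one has $\ker\mathbf B_{j+1}=V_j+\mathbb R\mathbf v$. Each $\mathbf A_j$ is a scalar multiple of a Gaussian elimination step that also zeroes the pivot row. Hence $\mathbf B_j\mathbf p_j$ is proportional to a vector of zeros and $j\times j$ minors of $\mathbf B_1\mathbf P$. It follows that $\|\mathbf w_j\|_\infty\le H$.

Compute an LLL-reduced basis of the lattice $\mathbb Z^n\cap\ker\mathbf B_{j+1}$. This takes polynomial time. By [18, (1.12)], the first $j$ basis vectors have norm at most $2^{(n-1)/2}$ times the largest norm among any $j$ independent lattice vectors. Comparison with $\mathbf p_1,\dots,\mathbf p_j$ bounds their norms by $N_1$.

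These $j$ vectors lie in $V_j$. Otherwise, together with $V_j$ they would span the proper subspace $V_j+\mathbb R\mathbf v$, contrary to (★). So they form a basis of $V_j$. Let $\mathbf q$ be the first of them with $\mathbf B_j\mathbf q\ne\mathbf 0$. Then $\mathbf B_j\mathbf q$ is a multiple of $\mathbf w_j$, and the sign of $\mathbf q$ can be chosen so that $\beta_j=(\mathbf B_j\mathbf q)_\iota\ge1$. Set

$$
\alpha_j=\mathbf g_j^{\mathrm T}\mathbf q,\qquad\mathbf g_{j+1}=\beta_j\mathbf g_j-\alpha_j\mathbf B_j^{\mathrm T}\mathbf e_\iota .
$$

The vector $\mathbf g_{j+1}$ is orthogonal to $V_{j-1}$ and to $\mathbf q$, and hence to $V_j$.

In the maximum row sum norm, $\|\mathbf B_{j+1}\|\le2H\|\mathbf B_j\|$ and $\|\mathbf g_{j+1}\|_1\le2N_1\|\mathbf B_j\|\,\|\mathbf g_j\|_1$. All bit lengths are therefore polynomial. Consequently $\mathbf A_j,\alpha_j,\beta_j,\iota$ are computed in polynomial time from $\mathbf w_1,\dots,\mathbf w_j$ alone.

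*Step 3: the circuit.* Start with the signals $\boldsymbol\xi^1=\mathbf B_1\mathbf d$ and $t^1=d_n$. Let $\lambda$ be the least integer with $2^\lambda>8H^2$. At stage $j$, put $\tau=\|\boldsymbol\xi^j\|_\infty$ and form the *tests*

$$
s_{i,0}=\xi^j_i+2^{-\lambda}\tau,\qquad s_{i,l+1}=|s_{i,l}|-2^{-l}\tau\quad(0\le l<\lambda).
$$

These are the usual iterated tent maps [19]. By induction, $|s_{i,l}|\le2^{1-l}\tau$. Moreover, $s_{i,l}=\pm\xi_i^j+2^{-\lambda}\nu\tau$, where the sign and the odd integer $\nu$ are determined by the signs of the preceding tests.

Suppose that $\boldsymbol\xi^j/\tau=\mathbf w_j/\|\mathbf w_j\|_\infty$. Its entries are fractions with denominator at most $H<2^\lambda$, so every test has magnitude at least $\tau/(H2^\lambda)$. The signs of the tests determine each entry to within $2^{1-\lambda}<1/(4H^2)$. Continued fractions then recover $\mathbf w_j$ in polynomial time.

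Let $\phi_j$ be the least magnitude of a test in stages $1,\dots,j$. By Step 2, the coefficients $\mathbf A_j,\alpha_j,\beta_j,\iota$ are polynomial-time functions of the signs of these tests. Choose the default values so that $\beta_j\ge1$ always. Lemma 2.3 gives circuits for

$$
\boldsymbol\xi^{j+1}=\mathbf A_j[\boldsymbol\xi^j]_{\Lambda\phi_j},\qquad
t^{j+1}=t^j+(\beta_j-1)[t^j]_{\Lambda\phi_j}-\alpha_j\mathbf e_\iota^{\mathrm T}[\boldsymbol\xi^j]_{\Lambda\phi_j}.
$$

Here $\Lambda$ is an integer of polynomial bit length with $\Lambda\ge4H2^\lambda(N\|\mathbf g_j\|_1+1)$ for all $j$ and $\mathbf P$. Define $G=t^{n-1}$.

*Step 4: flatness.* At $\mathbf d=\mathbf d_{\mathbf P}(\varepsilon)$, the claim is that $\boldsymbol\xi^j=\mathbf B_j\mathbf d$ and $t^j=\mathbf g_j^{\mathrm T}\mathbf d$ for all $j$. This holds for $j=1$. If it holds up to $j$, then

$$
\boldsymbol\xi^j=\varepsilon^{j-1}(\mathbf B_j\mathbf p_j+o(1)),\qquad\tau\ge\tfrac12\varepsilon^{j-1},\qquad|t^j|\le\varepsilon^{j-1}(N\|\mathbf g_j\|_1+1).
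$$

Thus $\boldsymbol\xi^j/\tau\to\mathbf w_j/\|\mathbf w_j\|_\infty$. The tests of stage $j$ therefore have the signs that encode $\mathbf w_j$, and they have magnitude at least $\tau/(2H2^\lambda)$. The tests of earlier stages are of larger order in $\varepsilon$.

Hence $\Lambda\phi_j\ge\max(\tau,|t^j|)$. No truncation takes effect, and the claim follows for $j+1$. Finally, $G(\mathbf d)=\mathbf g_{n-1}^{\mathrm T}\mathbf d=0$. By Lemma 2.1(b), $G$ is $(n-2,b)$-flat.

*Step 5: monotonicity.* Replace an arbitrary $\mathbf d$ by $\mathbf d+s\mathbf v$. This leaves $\boldsymbol\xi^1$ unchanged, and hence also every $\boldsymbol\xi^j$, every test and every coefficient. It increases $t^1$ by $s$. Each map $t^j\mapsto t^{j+1}$ is continuous with slopes $1$ or $\beta_j\ge1$. This proves (5). □

**Remark 3.7.** The constant gap in Theorem 3.1(iii) has no analogue for Clarke Jacobians. Let two 3-Lipschitz PL mappings agree on all $b$-bit vectors. On the cube $[-N,N]^n$ they differ by at most $3\sqrt n$. Their mean Jacobians over the cube belong to their Clarke Jacobians at $\mathbf 0$. Integrating along each coordinate shows that these means differ by at most $3n2^{-b}$. So part (ii) is necessarily a statement about exact membership, whereas part (iii) also excludes approximation.

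**Remark 3.8.** No bound on the condition number of the Hessian is claimed in Theorem 3.1. Multiplying the outputs by a sufficiently small constant brings the eigenvalues into $[\frac12,2]$. This preserves (i) and (ii), but shrinks the gap in (iii). Similarly, the kinks of the well-conditioned program in Theorem 3.5 may be exponentially small.

## 4. Conclusions

With directions of any prescribed precision, the sequence of $n$ QPs in [1] cannot be shortened in the worst case. This already holds for strongly convex QPs of polynomial size with only nonnegativity constraints. Within methods that observe only solutions of the hierarchy, neither randomization, adaptivity nor additional short sequences help. One level, and no more, can be saved when a Clarke gradient of a single component is enough.

These bounds concern the length of the sequence and not total running time, so they leave room for the warm starts suggested in [1]. Theorems 3.1 and 3.6(b) also do not constrain methods that manipulate the problem data directly. Two questions remain open: the correct power of $n$ in $m^*(n,b)$, which lies between two and four, and the size of the gap in Theorem 3.1(iii) that is possible under a bound on the condition number.
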